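# Best-Arm Identification with Offline Data and Many Arms: A Tight Rényi Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data reduces the number of fresh samples needed to identify the best of $K$ bandit arms with confidence $1-\delta$. For fixed $K$ and $\delta\to0$, the reduction is described by a Kullback–Leibler (KL) allocation problem. We show that this description fails polynomially when there are many arms, and we find what replaces it. We prove a lower bound in which offline data discounts the cost of each arm exponentially. The rate is the Rényi divergence of order $1/2$ for the expected cost, and of order $1/(1+\rho)$ for its $\rho$-th moment. A single algorithm matches the bound for all offline sample counts, all $\delta\le1/4$ and all $\rho\ge1$, up to polylogarithmic factors and an additive term involving only $\delta$ and the smallest gap.

## 1 Introduction

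An experimenter who must choose among many alternatives often inherits data from earlier trials. This data is free but may not settle the choice, while new trials are informative but costly. The offline-online (o-o) paradigm asks how many new trials are still needed.

Agrawal, Juneja, Shanmugam and Suggala [1] studied this question for fixed-confidence best-arm identification (BAI). They derived a lower bound $T^*$ from a KL allocation problem and gave a Track-and-Stop algorithm that matches it as $\delta\to0$ on a fixed instance. We ask how far their results extend when $K$ is large and $\delta$ is arbitrary.

**Contributions:** We show that the online cost has two parts. One is the cost of *verifying* that an arm is best. The other is the cost of *searching* for the best arm when its offline samples happen to be poor. With $n_a$ offline samples from arm $a$, gaps $\Delta_a$, and best arm $1$, the search cost is

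$$\sum_{a\ne1}\Delta_a^{-2}\exp\big(-n_aD_{1/2}(\mu_1,\mu_a)\big),$$

where $D_{1/2}$ is the Rényi divergence of order $1/2$. We prove that both costs are necessary (Theorem 2.1) and that one algorithm nearly attains their sum (Theorem 3.2). The results hold for single-parameter exponential families and extend to higher moments.

For example, take unit-variance Gaussian arms with a common gap $\Delta$ and fixed $\delta$. Give each arm $2r\Delta^{-2}\log K$ offline samples, with $0<r<2$. As $K\to\infty$, we obtain the following.

| Quantity | Expected online samples |
|---|---|
| Lower bound $T^*$ of [1] | $0$ |
| Optimum, in the worst case over the position of the best arm | $K^{1-r/2+o(1)}$ |
| Any $\delta$-correct algorithm with the stopping rule of [1] | at least $K^{1-(\sqrt r-1)_+^2-o(1)}$ |

Thus neither the lower bound nor the algorithm of [1] is tight uniformly in $K$. No lower bound that holds on each instance separately can close the gap. For Gaussian arms, the best competitive ratio against the instance-wise optimum is $K^{1/2+o(1)}$ (Theorem 4.2).

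**Related work:**

*Purely-online learning.* Track-and-Stop is due to [8]. For Gaussian arms, the gap-entropy results [6, 3, 15] imply that the change-of-measure bound is tight at every small $\delta$, up to logarithmic terms. Polynomial gaps between verification and search were found in [11] for *structured* classes of instances. Here the gap arises without structure. Our algorithm builds on LUCB [10] and the unequal confidence levels of LUCB++ [11]. Reference instances with tied arms are a standard device; see [3].

*Purely-offline learning.* Xiao et al. [13] showed that instance optimality is unattainable for offline simple regret. Their model has no sampling or stopping decisions.

*Offline+online learning.* Yang, Tan and Cheung [14] allow biased offline data. Their bounds subtract offline samples from $\Delta_a^{-2}\log(1/\delta)$. Wang et al. [12] find the $\sqrt{\log(1/\delta)}$ online cost at the critical amount of offline data, for a fixed tabular model as $\delta\to0$. Neither work has a search term.

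*Guessing and decoding.* The Hölder step in our lower bound is Arıkan's argument for guessing moments [2]; unequal guessing costs were considered in [4]. The passage from KL to Rényi divergence parallels the passage from capacity to cutoff rate in sequential decoding [9, 2]. A bandit algorithm differs from a guesser because its queries are noisy and it may err with probability $\delta$, which far exceeds the probability of the events that determine its cost. We show that neither difference removes the search cost.

## 2 Problem setting and lower bound

**Distributional assumption:** Rewards come from a known canonical single-parameter exponential family (SPEF). Let $P_x$ be its member with mean $x$, and let $\mathrm{KL}(x,y)$ be the KL divergence between $P_x$ and $P_y$. The means lie in a known open interval $\mathcal S$ whose closure $\bar{\mathcal S}$ is a compact subset of the interior of the family's range of means. For $\alpha\in[0,1)$, the Rényi divergence is

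$$D_\alpha(\theta,y)=\frac1{\alpha-1}\log\mathbb E_y\big[(dP_\theta/dP_y)^\alpha\big].$$

For unit-variance Gaussians it equals $\alpha(\theta-y)^2/2$.

**MAB setup and objective:** An instance is a vector $\mu\in\mathcal S^K$, $K\ge2$, with a unique largest entry. In the analysis we call the best arm $1$ and write $\Delta_a=\mu_1-\mu_a$ and $\Delta=\min_{a\ne1}\Delta_a$.

The algorithm receives offline samples from $\mu$, draws $\tau\ge0$ online samples, and recommends an arm $\hat a$. It is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. As in [1], this probability covers both phases.

A *fixed design* supplies a deterministic number $n_a\ge0$ of offline samples from each arm. Our lower bounds assume correctness only under the given fixed design. They therefore also apply to algorithms that must be correct under unknown adaptive offline policies.

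Throughout, $\delta\le1/4$, $\rho\ge1$, and

$$\|\tau\|_{\rho,\mu}=(\mathbb E_\mu\tau^\rho)^{1/\rho},\qquad L=\log\frac1\delta,\qquad \Lambda=2+\log\big(KL(1+1/\Delta)\big).$$

Positive constants $c,C$ depend only on the family, $\mathcal S$ and $\rho$, and may change between occurrences.

### 2.1 Lower bound

Let $\beta_a(t)$ be the least type II error of a level-$\delta$ test of $\mu_1$ against $\mu_a$ from $t$ samples:

$$\beta_a(t)=\min\big\{\mathbb E_{\mu_a}[1-\phi]:\ \phi:\mathbb R^t\to[0,1],\ \mathbb E_{\mu_1}\phi\le\delta\big\}.$$

For unit-variance Gaussians, $\beta_a(t)=\Phi(z_\delta-\Delta_a\sqrt t)$, where $\Phi$ is the normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. Define the verification and search costs

$$V=\sum_{a\ne1}\sum_{t\ge n_a}\beta_a(t),\qquad S_\rho=\sum_{a\ne1}\Delta_a^{-2}\exp\big(-n_aD_{1/(1+\rho)}(\mu_1,\mu_a)\big).$$

An algorithm that guesses the best arm correctly has no need to search, so a bound on search must vary that arm's position. Let $\nu$ be $\mu$ with its first entry lowered to $\mu_1-\Delta$. Let $\mu^i$ be $\nu$ with entry $i$ raised to $\mu_1$. Thus $\mu^1=\mu$.

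**Theorem 2.1.** *For every instance and fixed design, every $\delta$-correct algorithm satisfies*

$$\text{(a)}\quad\mathbb E_\mu\tau\ge V-C\Lambda\Delta^{-2},\qquad\qquad\text{(b)}\quad\max_{i\in[K]}\|\tau\|_{\rho,\mu^i}\ge\frac{cS_\rho}{\Lambda}-C\Delta^{-2}.$$

Part (a) turns the algorithm into a test for each arm. Part (b) runs it on $\nu$, where it must often sample forever, and treats the order in which it examines arms as a list of guesses. The proof is in Appendix B.

### 2.2 Properties of the lower bound

*Intuitive picture:* Return to the Gaussian example. With probability about $K^{-r/4}$, the best arm's offline mean falls halfway to the mean of the others. About $K^{1-r/4}$ arms then look better than it. The data resembles data from $K$ identical arms, on which a $\delta$-correct algorithm cannot afford to give up. Searching through these arms contributes $K^{-r/4}K^{1-r/4}=K^{1-r/2}$ to the expected cost.

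**Comparison with the KL bound:** The bound $T^*$ of [1] is the least value of $\sum_aN_a$ over $N\ge0$ such that

$$\inf_x\big\{(n_1+N_1)\mathrm{KL}(\mu_1,x)+(n_a+N_a)\mathrm{KL}(\mu_a,x)\big\}\ge\log\frac1{2.4\delta}\quad\text{for all }a\ne1.\tag{1}$$

It vanishes once the offline counts pass thresholds independent of $K$. The sums $V$ and $S_\rho$ record the remaining cost per arm, which accumulates over many arms.

**Stability:** Set

$$\Psi_\rho(\mu)=V+S_\rho+L^2\Delta^{-2}.$$

Passing from $\mu$ to $\mu^i$, $i\ne1$, preserves $\Delta$ and $\Lambda$. It removes arm $i$ from the sums and adds arm $1$ with gap $\Delta$. By (5) below, this arm contributes at most $CL\Delta^{-2}$. Hence

$$\Psi_\rho(\mu^i)\le C\,\Psi_\rho(\mu)\quad\text{for every }i.\tag{2}$$

The maximum in Theorem 2.1(b) therefore introduces no harder instances.

## 3 The algorithm

The algorithm pools offline and online samples. Let $M_a(t)$ be the mean of the first $t$ samples of arm $a$, projected onto $\bar{\mathcal S}$. For $t,\ell\ge1$, define

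$$g(t,\ell)=\ell+\log\ell+3\log(2+\log_2t)+4,$$

$$[U_a^-(t,\ell),U_a^+(t,\ell)]=\{y\in\bar{\mathcal S}:t\,\mathrm{KL}(M_a(t),y)\le g(t,\ell)\}.$$

For $t=0$ the interval is $\bar{\mathcal S}$. Write $t_a$ for the current pooled count of arm $a$.

**Stopping rule:** Stop and recommend $a$ if

$$U_a^-(t_a,L+\log K)>U_b^+(t_b,L)\quad\text{for all }b\ne a.\tag{3}$$

Only the recommended arm pays for a union bound over arms.

**Sampling rule:** A *round of level $j$* samples once each of the two arms with the largest values of $U_a^+(t_a,L+j)$. Higher levels can find a best arm with worse offline samples, but examine more arms. Level $j$ receives a share of the rounds proportional to $j^{-2}$.

> **Algorithm 1 (Multilevel LUCB).** For each epoch $k=1,2,\ldots$ and each integer $j\ge1$ such that $j^2$ divides $k$: stop if (3) holds for some arm, and otherwise play a round of level $j$.

**Computational cost:** A round solves $O(K)$ monotone equations in one variable.

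### 3.1 Theoretical guarantees

**Theorem 3.1.** *Algorithm 1 is $\delta$-correct under every offline policy, including unknown adaptive ones.*

**Theorem 3.2.** *Suppose the offline policy draws at least $n_a$ samples from each arm $a$. Then, for every instance and every $\rho\ge1$, Algorithm 1 satisfies*

$$\|\tau\|_{\rho,\mu}\le C\Lambda^C\,\Psi_\rho(\mu).$$

The proofs are in Appendices C and D.

**Discussion.** For a fixed design, let $R_\rho=\inf\max_i\|\tau\|_{\rho,\mu^i}$, where the infimum is over $\delta$-correct algorithms. Theorems 2.1 and 3.2, with (2), give

$$\frac c\Lambda\,\Psi_\rho(\mu)\ \le\ R_\rho+L^2\Delta^{-2}\ \le\ C\Lambda^C\,\Psi_\rho(\mu).\tag{4}$$

The ratio between the two sides depends on $\delta$ only through $\log\log(1/\delta)$. Algorithm 1 attains the upper bound for all moments at once.

**Gain achieved through offline data.** Each offline sample of a Gaussian arm multiplies its search cost by $\exp(-\Delta_a^2/(2+2\rho))$. For the expectation, the exponent is half the KL divergence. It tends to zero as $\rho\to\infty$, because high moments are determined by very misleading data. This echoes the finding of [1] that offline data is useless when correctness is required on every offline sample path.

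## 4 Examples and discussions

In this section the arms are unit-variance Gaussians. Proofs are in Appendix E.

**Theorem 4.1.** *Fix $\mu_1$, $\Delta$ and $r>0$. Let every gap equal $\Delta$, let $n_a=n=\lceil2r\Delta^{-2}\log K\rceil$ for all $a$, and let $K\to\infty$.*

*(a) Suppose $L/\log K\to\kappa\in[0,\infty)$, and put*

$$\chi=\max\Big\{1-\frac r{1+\rho},\ 1-(\sqrt r-\sqrt\kappa)_+^2\Big\}.$$

*Then $R_\rho=K^{\chi+o(1)}$ if $\chi>0$, and $R_\rho\le K^{o(1)}$ otherwise. Algorithm 1 attains these rates.*

*(b) For fixed $\delta$, $T^*=0$ for all large $K$.*

*(c) For fixed $\delta$ and $r<4$, every $\delta$-correct algorithm that uses the stopping and recommendation rules of [1] has $\mathbb E_\mu\tau\ge K^{1-(\sqrt r-1)_+^2-o(1)}$.*

For small $r$, nearly $K$ online samples are necessary although $T^*=0$. At $r=2$, Algorithm 1 uses $K^{o(1)}$ samples in expectation, while the stopping rule of [1] forces $K^{2\sqrt2-2-o(1)}$, about $K^{0.83}$.

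Finally, let $\mathrm{OPT}(\mu)$ be the infimum of $\mathbb E_\mu\tau$ over all $\delta$-correct algorithms. It is the strongest lower bound that holds at the single instance $\mu$.

**Theorem 4.2.** *For every Gaussian instance and fixed design, Algorithm 1 satisfies*

$$\mathbb E_\mu\tau\le C\Lambda^C\sqrt K\,\big(\mathrm{OPT}(\mu)+L^2\Delta^{-2}\big).$$

*No algorithm improves the exponent $1/2$. In Theorem 4.1 with $r=1$ and $\delta$ fixed, $\mathrm{OPT}(\mu^i)\le K^{o(1)}$ for every $i$, but every $\delta$-correct algorithm has $\max_i\mathbb E_{\mu^i}\tau\ge K^{1/2-o(1)}$.*

Our results concern many arms. For fixed $K$ and $\delta\to0$, the additive term in (4) dominates and the analysis of [1] is sharper. We have not determined the best logarithmic factors in (4), or a matching lower bound for each adaptive offline policy.

## Appendix A. Properties of SPEF

In all appendices, $H=L+\Lambda$. We use $K\le e^\Lambda$ and $\Delta_a\le C$ freely. Rewards form a table with independent i.i.d. rows, one per arm. Each pull, offline or online, reads the next entry of its row.

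Let $\psi$ be the log-partition function and $\eta_x$ the natural parameter of $P_x$. For means in $\bar{\mathcal S}$, we have $0<v_0\le\psi''\le v_1$, and third moments are bounded. Thus $|\eta_x-\eta_y|\asymp|x-y|$ and $\mathrm{KL}(x,y)\asymp(x-y)^2$.

**Lemma A.1.** *Let $y<\theta$ be in $\bar{\mathcal S}$, let $\alpha\in[0,1)$, and put $\lambda=\alpha/(1-\alpha)$. Let $x_\alpha$ be the mean with natural parameter $(1-\alpha)\eta_y+\alpha\eta_\theta$.*

1. *$D_\alpha(\theta,y)=\min_x\{\mathrm{KL}(x,y)+\lambda\mathrm{KL}(x,\theta)\}$, attained at $x_\alpha$. In particular, $D_\alpha$ is nondecreasing in $\alpha$.*
2. *$D_\alpha(\theta,y)\ge c\alpha(\theta-y)^2$. For $0\le\varepsilon\le\theta-y$, we have $D_\alpha(\theta,y)-D_\alpha(\theta-\varepsilon,y)\le C\alpha(\theta-y)\varepsilon$.*
3. *There is a constant $\alpha_0\in(1/2,1)$, independent of $\theta$ and $y$, with $\mathrm{KL}(x_{\alpha_0},y)\ge D_{1/2}(\theta,y)$.*

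*Proof.* Put $\gamma=\eta_\theta-\eta_y$. Direct calculation gives

$$(1-\alpha)D_\alpha=\alpha\psi(\eta_\theta)+(1-\alpha)\psi(\eta_y)-\psi(\eta_y+\alpha\gamma),$$

$$(1-\alpha)\mathrm{KL}(x,y)+\alpha\mathrm{KL}(x,\theta)=(1-\alpha)D_\alpha+\mathrm{KL}(x,x_\alpha).$$

The second identity proves part 1. The first gives $D_\alpha\ge\alpha v_0\gamma^2/2$ and $\partial D_\alpha/\partial\eta_\theta\le\alpha v_1\gamma$, proving part 2. Finally,

$$\mathrm{KL}(x_\alpha,y)=\gamma^2\int_0^\alpha s\,\psi''(\eta_y+s\gamma)\,ds,\qquad D_{1/2}=\gamma^2\int_0^1\min(s,1-s)\,\psi''(\eta_y+s\gamma)\,ds.$$

For $\alpha>1/2$, their difference is at least $\gamma^2[v_0(\alpha-\frac12)^2-v_1(1-\alpha)^2/2]$. This is positive for $\alpha$ near $1$. ∎

**Lemma A.2.** *For $s>0$ and $x\in\bar{\mathcal S}$ with $x>\mu_a$,*

$$\mathbb P(\exists t\ge s:M_a(t)\ge x)\le e^{-s\mathrm{KL}(x,\mu_a)},$$

*and likewise for downward deviations. Hence $\mathbb P(\exists t\ge s:\mathrm{KL}(M_a(t),\mu_a)\ge u)\le2e^{-su}$.*

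*Proof.* If $M_a(t)\ge x$, the likelihood ratio of $P_x$ to $P_{\mu_a}$ after $t$ samples is at least $e^{t\mathrm{KL}(x,\mu_a)}$. Apply Ville's inequality. ∎

The next lemma is a uniform version of the standard tail estimate of [5].

**Lemma A.3.** *Let $x,y\in\bar{\mathcal S}$, $t\ge1$ and $h=t\,\mathrm{KL}(x,y)$. Let $\bar X_t$ be the mean of $t$ samples. If $y\le x$, then*

$$\mathbb P_y(\bar X_t>x)\ge c\,e^{-h}/\sqrt{1+h}.$$

*If $y\ge x$, the same bound holds for $\mathbb P_y(\bar X_t<x)$.*

*Proof.* The two cases are symmetric, so let $y\le x$. Put $Z=t(\bar X_t-x)$. We claim that there is a constant $w_0$ such that

$$\mathbb P_x(0<Z\le w)\ge c\min(1,w/\sqrt t)\quad\text{for all }w\ge w_0.$$

For $w\le\sqrt t$, the Berry–Esseen theorem bounds this probability below by $(cw-C)/\sqrt t$. With monotonicity in $w$, this proves the claim when $t$ exceeds a constant $t_0$.

For $t\le t_0$, let $Y$ be one centred sample. We have $\mathbb EY_+=\mathbb E|Y|/2\ge(\mathbb EY^2)^2/(2\mathbb E|Y|^3)\ge c$. Cauchy–Schwarz gives $\mathbb P(Y>0)\ge c$, and Chebyshev's inequality then gives $\mathbb P(0<Y\le C)\ge c$. Requiring this of all $t$ samples proves the claim.

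Now take $w=\max\{w_0,\sqrt{t/(1+h)}\}$, so that $|\eta_y-\eta_x|w\le C$. On $\{0<Z\le w\}$, the likelihood ratio of $P_y$ to $P_x$ is $\exp(-h+(\eta_y-\eta_x)Z)\ge ce^{-h}$. Integrating over this event proves the lemma. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Theorem 2.1(a)

Consider the test that rejects $\mu_1$ when the likelihood ratio of $\mu_a$ to $\mu_1$ is at least $1/\delta$. It has level $\delta$. Markov's inequality, applied to the square root of the inverse ratio, gives

$$\beta_a(t)\le\min\big\{1,e^{(L-tD_{1/2}(\mu_1,\mu_a))/2}\big\}\le\min\big\{1,e^{L/2-ct\Delta_a^2}\big\}.\tag{5}$$

For a large constant $C_0$, the terms of $V$ with $t\ge C_0H\Delta_a^{-2}$ therefore sum to at most $CKe^{-\Lambda}\Delta^{-2}\le C\Delta^{-2}$.

Let $N_a$ count the online pulls of arm $a\ne1$. Fix $m\ge0$ and $t=n_a+m$. The event

$$E=\{\tau<\infty,\ N_a\le m,\ \hat a\ne a\}$$

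depends on row $a$ only through its first $t$ entries. Let $\phi$ be its probability given those entries, averaged over the other rows and the algorithm's randomness.

If $\mu_a$ is replaced by $y>\mu_1$, then $E$ is an error, so $\mathbb E_y\phi\le\delta$. Letting $y\downarrow\mu_1$ gives $\mathbb E_{\mu_1}\phi\le\delta$. Hence $\mathbb P_\mu(E^c)\ge\beta_a(t)$, and

$$\mathbb P_\mu(N_a>m)\ge\beta_a(n_a+m)-\mathbb P_\mu(\hat a=a).$$

Sum over $a\ne1$ and over $m$ with $n_a+m<C_0H\Delta_a^{-2}$. The subtracted terms total at most $C\delta H\Delta^{-2}\le C\Lambda\Delta^{-2}$, since $\delta L\le1$. ∎

### B.2 Proof of Theorem 2.1(b)

Put $\alpha=1/(1+\rho)$ and, for $i\in[K]$, define

$$m_i=\lceil1/\mathrm{KL}(\nu_i,\mu_1)\rceil,\qquad w_i=e^{-n_iD_\alpha(\mu_1,\nu_i)},\qquad W=\sum_im_iw_i.$$

Then $W\ge cS_\rho$ and $m_{\max}:=\max_im_i\le C\Delta^{-2}$. We may assume $W\ge128\,m_{\max}$, since otherwise the claimed bound is nonpositive for a suitable $C$.

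**Step 1: The algorithm often runs forever on $\nu$.** At least two arms $p,q$ share the largest mean of $\nu$. Raising $\nu_p$ slightly makes $p$ the unique best arm. Letting the increase tend to zero at a fixed horizon $s$ gives $\mathbb P_\nu(\tau\le s,\hat a\ne p)\le\delta$. The same holds for $q$. Therefore

$$\mathbb P_\nu(\tau=\infty)\ge1-2\delta\ge\tfrac12.\tag{6}$$

**Step 2: Fewer than $m_i$ pulls reveal little.** Let $Q_i(t)$ be the likelihood ratio of $P_{\mu_1}$ to $P_{\nu_i}$ on the first $t$ entries of row $i$. Write $Q_i=Q_i(n_i)$. Let $B_i$ be the indicator of the event

$$Q_i(n_i+m)\ge e^{-4}Q_i\quad\text{for all }0\le m<m_i.$$

This event depends on $m_i-1$ online entries and is independent of $Q_i$. Ville's inequality gives $\mathbb P_{\mu^i}(B_i=0)\le e^{-4}$. By data processing,

$$1\ge(m_i-1)\mathrm{KL}(\nu_i,\mu_1)\ge4\,\mathbb P_\nu(B_i=0)-\log2.$$

Thus $\mathbb P_\nu(B_i=1)\ge1/2$.

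Let $N_i(s)$ count the pulls of arm $i$ among the first $s$ online pulls. Let $T_i\le\infty$ be the first $s$ with $N_i(s)=m_i$. Changing measure gives

$$\mathbb P_{\mu^i}(\tau>s)=\mathbb E_\nu\big[\mathbf 1_{\{\tau>s\}}Q_i(n_i+N_i(s))\big]\ge e^{-4}\,\mathbb E_\nu\big[\mathbf 1_{\{\tau=\infty\}}B_iQ_i\mathbf 1_{\{T_i>s\}}\big].$$

Multiply by $m_iw_i((s+1)^\rho-s^\rho)$ and sum over $i$ and $s\ge0$:

$$W\max_i\mathbb E_{\mu^i}\tau^\rho\ge e^{-4}\,\mathbb E_\nu\Big[\mathbf 1_{\{\tau=\infty\}}\sum_im_iw_iB_iQ_iT_i^\rho\Big].\tag{7}$$

**Step 3: The guessing inequality.** List the arms in nondecreasing order of $T_i$. Let $G_i$ be the sum of $m_k$ over the list up to and including arm $i$. Then $T_i\ge G_i$. Comparison with the harmonic series gives

$$\sum_i\frac{m_i}{G_i}\le1+\log\sum_im_i\le C\Lambda.$$

Define $\Xi=\sum_im_iB_i(w_iQ_i)^\alpha$. Since $\rho\alpha=1-\alpha$, Hölder's inequality yields

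$$\Xi=\sum_i(m_iw_iB_iQ_iG_i^\rho)^\alpha\Big(\frac{m_i}{G_i}\Big)^{1-\alpha}\le\Big(\sum_im_iw_iB_iQ_iT_i^\rho\Big)^\alpha(C\Lambda)^{1-\alpha}.\tag{8}$$

**Step 4: Concentration.** Under $\nu$, the summands of $\Xi$ are independent, and

$$\mathbb E_\nu[(w_iQ_i)^\alpha]=w_i=\mathbb E_\nu[w_iQ_i].$$

Hence $\mathbb E_\nu\Xi\ge W/2$. Since $2\alpha\le1$, we have $u^{2\alpha}\le u^\alpha+u$ for $u\ge0$. It follows that $\mathrm{Var}_\nu\,\Xi\le2m_{\max}W$. By Chebyshev's inequality,

$$\mathbb P_\nu(\Xi<W/4)\le32\,m_{\max}/W\le\tfrac14.$$

Together with (6), this shows that $\{\tau=\infty,\ \Xi\ge W/4\}$ has probability at least $1/4$. Using (8) on this event in (7), we obtain

$$W\max_i\mathbb E_{\mu^i}\tau^\rho\ge\frac{e^{-4}}4\,\frac{(W/4)^{1+\rho}}{(C\Lambda)^\rho}.$$

Divide by $W$ and take $\rho$-th roots. ∎

## Appendix C. $\delta$-correctness of the algorithm

**Lemma C.1.** *For every arm $a$ and $\ell\ge1$,*

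$$\mathbb P\big(\exists t:\mu_a\notin[U_a^-(t,\ell),U_a^+(t,\ell)]\big)\le e^{-\ell}/2.$$

*Proof.* We use peeling, as in [7]. Fix $k\ge0$ and put $u=g(2^k,\ell)$. The range $[2^k,2^{k+1})$ is covered by $\lceil u\rceil\le5\ell(k+2)$ intervals of the form $[s,s(1+1/u)]$.

A failure at a time in such an interval implies $\mathrm{KL}(M_a(t),\mu_a)\ge u/(s(1+1/u))$. By Lemma A.2, this has probability at most $2e^{-u^2/(u+1)}\le2e^{1-u}$. The total failure probability is at most $10e^{-3}e^{-\ell}\sum_{k\ge0}(k+2)^{-2}\le e^{-\ell}/2$. ∎

*Proof of Theorem 3.1.* Suppose (3) holds for some $a\ne1$. Then either arm $1$'s interval with $\ell=L$ or arm $a$'s interval with $\ell=L+\log K$ misses its mean. By Lemma C.1, this has probability at most $\delta/2+K\cdot\delta/(2K)=\delta$. These events depend only on the reward table, so the bound holds for every offline policy. Almost-sure stopping follows from Theorem 3.2 with all $n_a=0$. ∎

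## Appendix D. Sample complexity of the algorithm

We prove Theorem 3.2. All norms are under $\mu$. Put

$$\varepsilon=\frac{\Delta}{2\sqrt{H\Lambda}},\qquad\theta=\mu_1-\varepsilon,\qquad\ell_j=L+j.$$

If $\zeta$ is $\varepsilon$ or a gap $\Delta_a$, then $\log(1/\zeta)\le C\Lambda$, so $g(t,\ell)\le2\ell+C\Lambda+3\log(1+t\zeta^2)$. Thus, for any constant $c_0>0$, there is a constant $C_0$ such that

$$g(t,\ell)<c_0t\zeta^2\quad\text{whenever }t\zeta^2\ge C_0(\ell+\Lambda).\tag{9}$$

**Step 1: A pathwise bound.** Define the following functions of the reward table:

$$\begin{aligned}J&=\min\{j\ge1:U_1^+(t,\ell_j)\ge\mu_1\text{ for all }t\},\\ A&=\#\{t\ge0:U_1^-(t,L+\log K)<\theta\},\\ Y_j&=\#\{(a,t):a\ne1,\ t\ge n_a,\ U_a^+(t,\ell_j)\ge\theta\}.\end{aligned}$$

Lemma C.1 gives $J<\infty$ almost surely and $\mathbb P(J=j)\le e^{1-\ell_j}$ for $j\ge2$. Since $J$ depends only on row $1$, it is independent of every $Y_j$.

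Consider a played round of level $J$. It samples an arm $a\ne1$ whose index is largest among the suboptimal arms. If this index is at least $\theta$, charge the round to $(a,t_a)$, which is counted in $Y_J$.

Otherwise all suboptimal indices are below $\theta$, while arm $1$'s index is at least $\mu_1$. So arm $1$ is sampled. Since (3) failed and the indices increase with $\ell$, we have $U_1^-(t_1,L+\log K)<\theta$. Charge the round to $(1,t_1)$, which is counted in $A$.

No pair is charged twice, because its arm is sampled when it is charged. The algorithm therefore stops by epoch $J^2(1+A+Y_J)$. The first $k$ epochs contain at most $k\sum_jj^{-2}\le2k$ rounds, so $\tau\le4J^2(1+A+Y_J)$. By Minkowski's inequality and independence,

$$\|\tau\|_\rho\le4\|J^2(1+A)\|_\rho+4\sum_{j\ge1}j^2\,\mathbb P(J=j)^{1/\rho}\,\|Y_j\|_\rho.\tag{10}$$

**Step 2: The best arm.** Suppose $t\ge CH\varepsilon^{-2}$ and $|M_1(t)-\mu_1|\le\varepsilon/2$. By (9), every $y<\theta$ in $\bar{\mathcal S}$ satisfies $t\,\mathrm{KL}(M_1(t),y)\ge ct\varepsilon^2>g(t,L+\log K)$. Such a $t$ is not counted in $A$. Lemma A.2 and Minkowski's inequality give

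$$\|A\|_{2\rho}\le CH\varepsilon^{-2}+\sum_{t\ge1}\big(2e^{-ct\varepsilon^2}\big)^{1/(2\rho)}\le CH\varepsilon^{-2}\le C\Lambda^3L^2\Delta^{-2}.$$

Since $\|J^2\|_{2\rho}\le C$, Cauchy–Schwarz bounds the first term of (10) by $C\Lambda^3L^2\Delta^{-2}$.

**Step 3: The other arms.** Let $p_{a,j}(t)=\mathbb P(U_a^+(t,\ell_j)\ge\theta)$. For $t\ge1$, $\alpha\in[0,1)$ and $\lambda=\alpha/(1-\alpha)$, we claim that

$$p_{a,j}(t)\le\exp\big(\lambda g(t,\ell_j)-tD_\alpha(\theta,\mu_a)\big).\tag{11}$$

If $t\,\mathrm{KL}(\mu_a,\theta)\le g(t,\ell_j)$, the right side is at least $1$ by Lemma A.1(1). Otherwise the event is $\{M_a(t)\ge x\}$, where $x\in(\mu_a,\theta)$ solves $t\,\mathrm{KL}(x,\theta)=g(t,\ell_j)$. Lemmas A.2 and A.1(1) then prove (11).

Let $s_{a,j}=C_0(H+j)\Delta_a^{-2}$, with $C_0$ large. For $t\ge s_{a,j}$, (9) and (11) with $\alpha=1/2$ give $p_{a,j}(t)\le e^{-ct\Delta_a^2}$. By Minkowski's inequality, these times contribute at most $CKe^{-\Lambda}\Delta^{-2}\le C\Delta^{-2}$ to $\|Y_j\|_\rho$.

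The remaining part $Y_j'$ has mean

$$y_j=\sum_{a\ne1}\ \sum_{n_a\le t<s_{a,j}}p_{a,j}(t).$$

It is a sum over arms of independent variables in $[0,B]$, where $B=C(H+j)\Delta^{-2}$. Hence $\mathbb Ee^{Y_j'/B}\le e^{2y_j/B}$, and $\mathbb P(Y_j'\ge2y_j+uB)\le e^{-u}$. Consequently

$$\|Y_j\|_\rho\le2y_j+C(H+j)\Delta^{-2}.$$

The second summand contributes at most $CH\Delta^{-2}$ to (10). It remains to bound $\sum_jj^2\,\mathbb P(J=j)^{1/\rho}y_j$.

**Step 4: Levels $j\ge2$.** If $\ell_j\ge2\rho\Lambda$, then $\mathbb P(J=j)^{1/\rho}\le e^{1-\Lambda-j/(2\rho)}$. Since $y_j\le CK(H+j)\Delta^{-2}$, these levels contribute at most $CH\Delta^{-2}$.

If $\ell_j<2\rho\Lambda$, then $H+j\le C\Lambda$. For $1\le t<s_{a,j}$, we have $e^{g(t,\ell_j)-\ell_j}\le C\Lambda^4$ and $t\Delta_a\varepsilon\le C$. Apply (11) with $\lambda=1/\rho$, followed by Lemma A.1(2):

$$\mathbb P(J=j)^{1/\rho}\,p_{a,j}(t)\le C\Lambda^4\exp\big(-tD_{1/(1+\rho)}(\mu_1,\mu_a)\big).$$

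This also holds at $t=0$. Summing over $t\ge n_a$ and over $a$ gives $C\Lambda^4S_\rho$. Since $j\le C\Lambda$, these levels contribute at most $C\Lambda^7S_\rho$.

**Step 5: Level $1$.** Lemma D.1 below gives $y_1\le C\Lambda^C(V+S_1+H\Delta^{-2})$. Since $S_1\le S_\rho$ and $H\le2L\Lambda$, this completes the proof of Theorem 3.2. ∎

**Lemma D.1.** *For $0\le t<s_{a,1}$,*

$$p_{a,1}(t)\le C\Lambda^C\big(\beta_a(t)+e^{-tD_{1/2}(\mu_1,\mu_a)}+e^{-\Lambda}\big).$$

*Proof.* The case $t=0$ is trivial. For $t\ge1$, take $x_\alpha$ from Lemma A.1 for the pair $\mu_a<\mu_1$, and put

$$h(\alpha)=t\,\mathrm{KL}(x_\alpha,\mu_a),\qquad f(\alpha)=t\,\mathrm{KL}(x_\alpha,\mu_1).$$

Then $h(\alpha)\ge c\alpha^2t\Delta_a^2$ and $f(\alpha)\le Ct\Delta_a^2$. Set $L'=L-\log L-C_1$ for a large constant $C_1$. Choose the least $\alpha\in[0,\alpha_0]$ at which one of the following holds:

$$\text{(i) }f(\alpha)\le L',\qquad\text{(ii) }h(\alpha)\ge\Lambda,\qquad\text{(iii) }\alpha=\alpha_0.$$

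Since $h$ is continuous and $h(0)=0$, we have $h(\alpha)\le\Lambda$.

In case (i), Lemma A.3 gives $\mathbb P_{\mu_1}(\bar X_t\le x_\alpha)\ge ce^{-L'}/\sqrt{1+L}\ge\delta$. The test that rejects $\mu_1$ when $\bar X_t\le x_\alpha$ is thus a likelihood ratio test of size at least $\delta$. By the Neyman–Pearson lemma and Lemma A.3,

$$\beta_a(t)\ge\mathbb P_{\mu_a}(\bar X_t>x_\alpha)\ge c\,e^{-h(\alpha)}/\sqrt\Lambda.$$

In case (iii), Lemma A.1(3) gives $h(\alpha)\ge tD_{1/2}(\mu_1,\mu_a)$. So in all three cases,

$$e^{-h(\alpha)}\le C\sqrt\Lambda\,\beta_a(t)+e^{-\Lambda}+e^{-tD_{1/2}(\mu_1,\mu_a)}.$$

It remains to show that $p_{a,1}(t)\le C\Lambda^Ce^{-h(\alpha)}$. This is trivial if $\alpha=0$. Otherwise, minimality and continuity give $f(\alpha)\ge L'$. By (11) and Lemma A.1(1, 2),

$$\log p_{a,1}(t)\le-h(\alpha)+\lambda\big(g(t,L+1)-L'\big)+C\alpha t\Delta_a\varepsilon.$$

The last term is bounded by a constant, because $\alpha\Delta_a\sqrt t\le C\sqrt\Lambda$ and $\varepsilon\sqrt t\le C/\sqrt\Lambda$. Since $\lambda\le C\alpha$ and $\log t\le C\Lambda$, the middle term is at most $C\log\Lambda+C\alpha\log L$.

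If $L'\le L/2$, then $L\le C$ and we are done. Otherwise $t\Delta_a^2\ge cf(\alpha)\ge cL$, so $\alpha\le C\sqrt{\Lambda/L}$. Then $\alpha\log L\le\log\Lambda+\alpha\log(L/\Lambda)\le\log\Lambda+C$, as required. ∎

## Appendix E. Proofs for Section 4

*Proof of Theorem 4.1.* (a) Here $\Lambda$ and $L$ are $O(\log K)$, and $S_\rho=K^{1-r/(1+\rho)+o(1)}$. Also $z_\delta=(\sqrt\kappa+o(1))\sqrt{2\log K}$, so

$$\beta_a(n)=K^{-(\sqrt r-\sqrt\kappa)_+^2+o(1)}.$$

The terms $\beta_a(t)$ decrease in $t$. By (5), those beyond a sufficiently large multiple of $\log K$ sum to at most $K^{-r-1}$. Hence $V=K^{1-(\sqrt r-\sqrt\kappa)_+^2+o(1)}$. Apply (4) and Theorem 3.2.

(b) At $N=0$, the left side of (1) equals $n\Delta^2/4$, which tends to infinity.

(c) The rule of [1] recommends the empirically best arm. To stop and recommend arm $1$, it requires

$$\inf_x\big\{t_1\mathrm{KL}(\hat\mu_1,x)+t_a\mathrm{KL}(\hat\mu_a,x)\big\}$$

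to reach a threshold of at least $u=\log((K-1)/\delta)$ for every $a\ne1$. Here $\hat\mu$ is the vector of pooled sample means. Call arm $a\ne1$ *high* if its offline mean exceeds $\mu_1+(3-\sqrt{2u})/\sqrt n$. The number of high arms is binomial with mean

$$(K-1)\,\Phi\big(\sqrt{2u}-3-\Delta\sqrt n\big)=K^{1-(\sqrt r-1)_+^2+o(1)}\to\infty.$$

By correctness, Lemma A.2 and Chebyshev's inequality, the following hold together with probability at least $1-\delta-e^{-9/2}-o(1)\ge1/2$:

- Arm $1$ is recommended.
- $\hat\mu_1<\mu_1+3/\sqrt n$ throughout the online phase.
- The number of high arms is at least half its mean.

On this event, a high arm with no online sample would have statistic at most $n(\hat\mu_1-\hat\mu_a)^2/2<u$ at the stopping time. So every high arm must be sampled. ∎

*Proof of Theorem 4.2.* Since $z_\delta>1/2$, we have $\Phi(z_\delta-s)\ge ce^{-s^2/2}$ for $s\ge0$. Thus $V\ge c\sum_{a\ne1}\Delta_a^{-2}e^{-n_a\Delta_a^2/2}$. By Cauchy–Schwarz,

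$$S_1=\sum_{a\ne1}\Delta_a^{-2}e^{-n_a\Delta_a^2/4}\le C\sqrt{K\Delta^{-2}V}\le C\sqrt K\,(V+\Delta^{-2}).$$

Theorem 2.1(a) gives $V\le\mathrm{OPT}(\mu)+C\Lambda\Delta^{-2}$. Theorem 3.2 now proves the upper bound.

For $r=1$ and fixed $\delta$, the lower bound $K^{1/2-o(1)}$ is Theorem 4.1(a). By symmetry, it remains to bound $\mathrm{OPT}(\mu^1)$.

Before each round of Algorithm 1, insert an extra round. It checks (3), then samples arm $1$ and the arm $a\ne1$ with the largest $U_a^+(t_a,L+1)$. Extra samples affect neither the error bound in Appendix C nor the charging argument in Appendix D. The modified algorithm is therefore $\delta$-correct.

On $\mu^1$, the argument of Step 1 in Appendix D charges each extra round to a distinct pair counted in $A$ or $Y_1$. Hence $\tau\le4(1+A+Y_1)$. Step 2 gives $\mathbb EA\le K^{o(1)}$. For each fixed $\alpha\in(0,1)$, (11) gives

$$\mathbb EY_1\le K\sum_{t\ge n}e^{\lambda g(t,L+1)}e^{-\alpha t(\Delta-\varepsilon)^2/2}\le K^{1-\alpha+o(1)},$$

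because $\varepsilon\to0$ and $e^{\lambda g(t,L+1)}$ is polylogarithmic in $t$. Letting $\alpha\uparrow1$ proves $\mathrm{OPT}(\mu^1)\le K^{o(1)}$. ∎
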